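# A Four Point Proof of the Semidefinite and Eigenvalue Characterizations of Trust Region Subproblems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The trust region subproblem (TRS) asks for the minimum of a possibly nonconvex quadratic function over a sphere or a ball in $\Re^n$. Rendl and Wolkowicz showed that it is solved exactly by a primal-dual pair of semidefinite programs, and hence by maximizing a concave eigenvalue function of one variable. We give a short, self-contained proof. The nonconvexity is handled by comparing signs at four collinear points: along a line, a quadratic function is either convex or concave. This one observation produces the optimal multiplier for the sphere and the ball, in the easy and hard cases alike. The semidefinite and eigenvector statements then follow from two identities. Two formulas in the original statements need small corrections, which we supply.

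**Key words:** trust region subproblems, strong duality, semidefinite programming, parametric eigenvalue problems, S-lemma.

**AMS Subject Classification:** Primary: 90C20, 90C22; Secondary: 90C46, 15A18.

## 1 Introduction

Let $A$ be a real symmetric $n\times n$ matrix, let $a\in\Re^n$, and let $s>0$. Put

$$q(x):=x^TAx-2a^Tx,\qquad g(x):=\|x\|^2-s^2 .$$

The *trust region subproblem* is

$$(TRS)\qquad \mu^*:=\min\ q(x)\quad\text{subject to}\quad g(x)=0\quad(\le 0).$$

The minimum exists by compactness. We treat both forms of the constraint together. A multiplier $\lambda$ is called *admissible* if $\lambda\in\Re$ in the equality case, and if $\lambda\le0$ in the inequality case.

Write $\lambda_1(\cdot)$ for the smallest eigenvalue, and set

$$D(t):=\begin{bmatrix}t&-a^T\\-a&A\end{bmatrix},\qquad k(t):=(s^2+1)\lambda_1(D(t))-t .$$

The theorem behind the algorithm of Rendl and Wolkowicz [13] is that

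$$\mu^*=\max\{k(t):\ \lambda_1(D(t))\text{ is admissible}\},\tag{1.1}$$

that $\mu^*$ is also the common value of two linear semidefinite programs (SDPs), and that the solutions of (TRS) come from eigenvectors of $D(t)$. These assertions are contained in Theorems 2.6 and 3.7 of [13]. The first of these rests on strong Lagrangian duality, which is quoted there as Theorem 2.1. We prove all three.

### 1.1 Background

The global optimality conditions for (TRS) are due to Gay 1981 [5] and Sorensen 1982 [14]; see also [10]. Strong duality was proved by Stern and Wolkowicz 1995 [15]. In [13] it is combined with a chain of min-max inequalities and with SDP duality. The eigenvectors are then studied through interlacing and a secular function, and the hard case is discussed separately. A later account is [4].

Other approaches first convert (TRS) into a convex program. This can be done by diagonalizing $A$ and changing variables [1], an idea recently extended in [2], or by shifting $A$ by its smallest eigenvalue [3, 8].

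Strong duality is also an instance of the S-lemma. The survey [12] presents proofs through convexity of the joint range, through rank-one decomposition [16], and through Yuan's lemma [19]. A topological minimax approach is given in [17], and the equality version is characterized in [18].

Three earlier ideas are closest to the present argument.

- Choosing the multiplier between a supremum and an infimum of quotients goes back at least to Krein and Šmul'jan 1966 [9], for quadratic forms; see [6, Section 3].
- Nguyen and Sheu 2019 [11] relate the S-lemma with equality to whether a quadric separates the set on which a quadratic is negative. Lemma 2.1 below is such a nonseparation statement, for a sphere.
- Hauser [7] restricts both quadratics to a line, and then applies dual cone calculus to the resulting parabola.

We claim neither these ideas nor the duality results as new. The contribution is the proof: the four point argument of Lemma 2.1, and the short route from it to the results of [13].

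### 1.2 Outline

Section 2.1 proves strong duality. All of the difficulty is resolved there, in Lemma 2.1 and Theorem 2.2. Section 2.2 deduces the main result, Theorem 2.4, which includes (1.1). Section 3 treats the eigenvectors of $D(t)$ for arbitrary $t$, and Section 4 compares the proof with earlier ones.

No result from the references is used in the proofs. We use the elementary facts on unconstrained minimization of a quadratic, and the fact that

$$\text{if } Z\succeq0,\ \text{ then }\ y^TZy=0\iff Zy=0.\tag{1.2}$$

## 2 Duality and the Semidefinite Programs

### 2.1 The Lagrangian Dual

**Lemma 2.1** *Let $p$ be a polynomial on $\Re^n$ of degree at most two that is nonnegative on the sphere $\|x\|=s$. If $\|u\|<s<\|v\|$, then $p(u)$ and $p(v)$ are not both negative.*

**Proof.** The line through $u$ and $v$ meets the sphere in two points $b,c$, lying in the order $b,u,c,v$. If the claim fails, then

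$$p(b)\ge0,\qquad p(u)<0,\qquad p(c)\ge0,\qquad p(v)<0 .$$

The first three signs show that $p$ is not concave on the line, and the last three that it is not convex. But a polynomial of degree at most two in one variable is convex or concave. □

Let $L(x,\lambda):=q(x)-\lambda g(x)$ be the Lagrangian. Off the sphere, define

$$\rho(x):=\frac{q(x)-\mu^*}{g(x)} .$$

**Theorem 2.2** *The number $\lambda^*:=\sup_{\|u\|<s}\rho(u)$ is finite and admissible, and*

$$L(x,\lambda^*)\ge\mu^*\quad\text{for all }x\in\Re^n.\tag{2.1}$$

**Proof.** For every $\lambda$, the polynomial $L(\cdot,\lambda)-\mu^*$ is nonnegative on the sphere and equals $(\rho-\lambda)g$ off it. Let $\|u\|<s<\|v\|$. A number $\lambda$ with $\rho(v)<\lambda<\rho(u)$ would make this polynomial negative at both $u$ and $v$, contrary to Lemma 2.1. Hence $\rho(u)\le\rho(v)$ for all such $u,v$, and so

$$\rho(u)\le\lambda^*\le\rho(v).$$

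Thus $\lambda^*$ is finite and $(\rho-\lambda^*)g\ge0$ off the sphere, which gives (2.1). In the inequality case $\rho\le0$ inside the ball, so $\lambda^*\le0$. □

The dual function is

$$h(\lambda):=\inf_xL(x,\lambda)=
\begin{cases}
\lambda s^2-a^T(A-\lambda I)^\dagger a,& \text{if } A-\lambda I\succeq0\text{ and } a\in\mathcal R(A-\lambda I),\\
-\infty,&\text{otherwise.}
\end{cases}\tag{2.2}$$

Here $\dagger$ is the Moore-Penrose inverse. We write $\mathcal R$ for the range and $\mathcal N$ for the null space.

**Corollary 2.3** *With $\lambda$ ranging over the admissible multipliers,*

$$\mu^*=\min_x\sup_\lambda L(x,\lambda)=\max_\lambda h(\lambda).$$

*The only maximizer is $\lambda^*$, and every solution of (TRS) minimizes $L(\cdot,\lambda^*)$.*

**Proof.** The supremum is $q(x)$ for feasible $x$ and $+\infty$ otherwise, which gives the first equality. Let $x^*$ solve (TRS). For admissible $\lambda$,

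$$h(\lambda)\le L(x^*,\lambda)=\mu^*-\lambda g(x^*)\le\mu^* .$$

By (2.1), equality holds throughout at $\lambda^*$. Whenever it holds, $x^*$ minimizes $L(\cdot,\lambda)$, and we have

$$(A-\lambda I)x^*=a,\qquad \lambda g(x^*)=0 .$$

The first equation determines $\lambda$ if $x^*\ne0$, and the second does if $x^*=0$. □

### 2.2 The Linear Pair of SDPs

The two programs of [13] are

$$(DSDP)\qquad\max\ \{(s^2+1)\lambda-t:\ D(t)\succeq\lambda I,\ \lambda\text{ admissible}\},$$

$$(PSDP)\qquad\min\ \{\operatorname{trace}D(0)X:\ X\succeq0,\ X_{11}=1,\ \operatorname{trace}X=s^2+1\ \ (\le s^2+1)\}.$$

For a pair $(\lambda,t)$ and a vector $x\in\Re^n$, abbreviate

$$Z:=D(t)-\lambda I,\qquad d:=(s^2+1)\lambda-t,\qquad \hat x:=\binom1x .$$

Expanding both sides gives the two identities

$$\hat x^TZ\hat x=L(x,\lambda)-d,\tag{2.3}$$

$$\operatorname{trace}D(0)X-d=\operatorname{trace}ZX+\lambda(\operatorname{trace}X-s^2-1)\qquad\text{if }X_{11}=1.\tag{2.4}$$

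We can now prove the main result. It holds for both forms of the constraint and for all data $A,a,s$ as in Section 1.

**Theorem 2.4** *Let $\lambda^*$ be as in Theorem 2.2, and let $t^*:=(s^2+1)\lambda^*-\mu^*$. Then:*

1. *Both (DSDP) and (PSDP) attain the optimal value $\mu^*$, and $(\lambda^*,t^*)$ is the only solution of (DSDP). Moreover, (1.1) holds with $t^*$ as its only maximizer, and*
$$\lambda^*=\lambda_1(D(t^*)),\qquad \mu^*=k(t^*)=h(\lambda^*).$$

2. *A feasible point $x$ solves (TRS) if and only if $D(t^*)\hat x=\lambda^*\hat x$ and $\lambda^*g(x)=0$. In that case $\hat x\hat x^T$ solves (PSDP).*

3. *Let*
$$X^*=\begin{bmatrix}1&y^T\\y&\bar X\end{bmatrix}=TT^T,\qquad T=\begin{bmatrix}w^T\\\bar T\end{bmatrix},$$
*be any solution of (PSDP), where $T$ has full column rank $r$. Then*
$$y=\bar Tw,\qquad\|y\|\le s,\qquad(A-\lambda^*I)y=a,\qquad\mu^*=\lambda^*s^2-a^Ty .$$
*If $r=1$, then $y$ solves (TRS). If $r\ge2$, then $\mathcal R(T)$ contains a unit vector of the form $\binom0\eta$. For every such vector, $\eta\in\mathcal N(A-\lambda^*I)$, and (TRS) is solved by both points*
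$$x^*=y+\alpha\eta,\qquad\alpha=-y^T\eta\pm\sqrt{(y^T\eta)^2+s^2-\|y\|^2}.\tag{2.5}$$

**Proof.** The multiples of the vectors $\hat x$ are dense in $\Re^{n+1}$. So (2.3) shows that

$$Z\succeq0\iff d\le h(\lambda).$$

By Corollary 2.3, (DSDP) therefore has value $\mu^*$, attained exactly when $\lambda=\lambda^*$ and $d=\mu^*$, that is, at $(\lambda^*,t^*)$. In particular $Z^*:=D(t^*)-\lambda^*I\succeq0$.

Apply (2.4) to this pair and to a feasible matrix $X=TT^T$. Both terms on the right are nonnegative, so $\operatorname{trace}D(0)X\ge\mu^*$. On the other hand, each feasible point $x$ of (TRS) gives a feasible matrix $\hat x\hat x^T$ of value $q(x)$. Hence (PSDP) attains the value $\mu^*$. By (1.2), applied to the columns of $T$, a feasible $X=TT^T$ is optimal if and only if

$$Z^*T=0,\qquad\lambda^*(\operatorname{trace}X-s^2-1)=0.\tag{2.6}$$

Taking $T=\hat x$ proves item 2. Since (TRS) has a solution, $Z^*$ is singular, and so $\lambda^*=\lambda_1(D(t^*))$. Now the maximization in (1.1) is (DSDP) restricted to the pairs $(\lambda_1(D(t)),t)$, and these include its unique solution. This completes item 1.

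For item 3, the first column of $X^*$ is $\hat y=Tw$. Thus $\|w\|=1$, $y=\bar Tw$, and $\|y\|^2\le\operatorname{trace}\bar T\bar T^T\le s^2$. By (2.6) we have $Z^*\hat y=0$, which reads

$$t^*-\lambda^*=a^Ty,\qquad(A-\lambda^*I)y=a .$$

The first equation and the definition of $t^*$ give the formula for $\mu^*$.

If $r=1$, then $X^*=\hat y\hat y^T$, so $y$ is feasible with value $\mu^*$. If $r\ge2$, then $\mathcal R(T)$ contains a unit vector $\binom0\eta$ by a dimension count. By (2.6), every such vector lies in $\mathcal N(Z^*)$. Hence $(A-\lambda^*I)\eta=0$ and $Z^*\hat x^*=0$. The numbers $\alpha$ in (2.5) are the roots of $g(y+\alpha\eta)=0$, so item 2 applies to $x^*$. □

**Remark 2.5** Corollary 2.3 and Theorem 2.4 give Theorems 2.1 and 2.6 of [13], with two necessary corrections.

First, the definition of $h$ in [13] omits the range condition in (2.2). For $n=1$, $A=0$ and $a=s=1$, it would give $h(0)=0$, although $\mu^*=-2$.

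Second, with $\beta=y^T\eta$ and $\delta=s^2-\|y\|^2$, the solutions are written in [13] as $y\pm\alpha_0\eta$, where

$$\alpha_0=\frac{\delta}{\beta+\operatorname{sign}(\beta)\sqrt{\beta^2+\delta}} .$$

This $\alpha_0$ is one of the roots in (2.5), provided that $\|\eta\|=1$, $\operatorname{sign}(0)=1$, and $\alpha_0=0$ when $\delta=0$. But the other root is $-2\beta-\alpha_0$, and $y-\alpha_0\eta$ need not be feasible. For example, take the equality case with $n=1$, $A=a=0$, $s=1$, $y=\frac12$, $\bar X=1$ and $\eta=1$. Then $y-\alpha_0\eta=0$.

## 3 Eigenvectors of the Bordered Matrix

### 3.1 Arbitrary Values of the Parameter

The *easy case* is the case in which $a$ is not orthogonal to the eigenspace of $\lambda_1(A)$; the opposite is the *hard case*. The next theorem contains Theorem 3.7 of [13]. Its proof uses only (1.2) and (2.3).

**Theorem 3.1**

1. *Let $t\in\Re$, and let $\binom{y_0}{z}$ be a unit eigenvector of $D(t)$ for $\lambda=\lambda_1(D(t))$. If $y_0\ne0$, then $v:=z/y_0$ solves*
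$$\min\Big\{q(x):\ \|x\|^2=\frac{1-y_0^2}{y_0^2}\Big\}.\tag{3.1}$$
*In the easy case $y_0\ne0$ always holds, $\lambda$ is simple, $\lambda<\lambda_1(A)$, and $v$ is the only solution of (3.1).*

2. *Conversely, let $(A-\lambda I)v=a$ and $A-\lambda I\succeq0$. Put $t:=a^Tv+\lambda$ and $y_0:=(1+\|v\|^2)^{-1/2}$. Then $\lambda=\lambda_1(D(t))$, and $y_0\hat v$ is a unit eigenvector for it.*

**Proof.** In item 1 we have $Z\succeq0$ and, if $y_0\neq0$, also $Z\hat v=0$. The point $v$ is feasible for (3.1). For every feasible $x$, (2.3) gives

$$q(x)-q(v)=\hat x^TZ\hat x\ge0,$$

with equality only if $\hat x\in\mathcal N(Z)$.

In the easy case, choose a unit eigenvector $e$ for $\lambda_1(A)$ with $a^Te\ne0$. The first entry of $Z\binom0e$ is $-a^Te\neq0$, so (1.2) yields

$$0<\binom0e^TZ\binom0e=\lambda_1(A)-\lambda .$$

Thus $A-\lambda I$ is positive definite, and no nonzero vector of $\mathcal N(Z)$ has first entry zero. It follows that $y_0\ne0$ and that $\mathcal N(Z)$ is spanned by $\hat v$. This gives both simplicity and uniqueness.

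In item 2, let $B:=[\,-v\ \ I\,]$. Then $Z=B^T(A-\lambda I)B\succeq0$, and $Z\hat v=0$ because $B\hat v=0$. □

### 3.2 Multiple Eigenvalues and the Hard Case

Theorem 2.4 already covers the hard case. We record how a solution is read off from the eigenspace at $t^*$.

**Corollary 3.2** *There is a vector $u$ of least norm with $\hat u\in\mathcal N(Z^*)$, and $\|u\|\le s$. If $\lambda_1(D(t^*))$ is simple, then $u$ is the only solution of (TRS). Otherwise the hard case holds, $\mathcal N(Z^*)$ contains a unit vector $\binom0\eta$, and the points $u\pm\sqrt{s^2-\|u\|^2}\,\eta$ solve (TRS).*

**Proof.** By item 2 of Theorem 2.4, the affine set $\{x:Z^*\hat x=0\}$ contains every solution of (TRS). So $u$ exists and $\|u\|\le s$. If the eigenvalue is simple, this set is a single point. Otherwise it has a unit direction $\eta$, and the easy case is excluded by Theorem 3.1. Minimality of $\|u\|$ gives $u^T\eta=0$. The stated points therefore lie both in the affine set and on the sphere, and item 2 applies again. □

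**Example 3.3** (**Hard Case**) Take $A=\operatorname{diag}(1,-1)$, $a=(1,0)^T$ and $s=1$, as in [13, Example 2.2]. Then $\mu^*=-\frac32$ and

$$\rho(x)=-1+\frac{2(x_1-\frac12)^2}{\|x\|^2-1}.$$

So $\lambda^*=-1$ and $t^*=-\frac12$. Corollary 3.2 gives $u=(\frac12,0)^T$ and $\eta=(0,1)^T$, and the solutions are $(\frac12,\pm\frac{\sqrt3}{2})^T$.

## 4 Conclusion

The substantial step in the semidefinite framework is the existence of an admissible multiplier satisfying (2.1). The table lists what the proofs known to us require for this step.

| Route | What it requires |
|---|---|
| Optimality conditions [5, 14] | The Lagrange multiplier rule, an expansion along chords, and a limit for tangent directions; for the ball, also the interior case and the sign of the multiplier |
| Convex reformulation [1, 3, 8] | Eigenvectors of $A$, a proof that the reformulation is exact, and convex duality or optimality conditions |
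| S-lemma [7, 12, 16, 17, 19] | A convexity, rank-one decomposition or connectedness result, followed by separation, conic duality or a minimax argument |
| Quotients of quadratic forms [6, 9] | Homogenization, two null vectors of the constraint form in a plane, elimination of the cross term, and a supremum |
| Section 2.1 | The signs at four collinear points, and a supremum |

The last route needs no derivative, eigenvector, separation theorem or computation of roots. It does not use a minimizer of (TRS), only the value $\mu^*$. The same formula gives the multiplier in every case, and its sign for the ball can be read off from that formula.

The remaining steps are also shorter than in [13]. Identities (2.3) and (2.4) replace the min-max chain and the SDP duality theorem. In Theorem 3.1, the single test vector $\binom0e$ replaces the determinant formula, the secular function and interlacing.
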